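\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\intr}{\operatorname{int}}

\begin{document}
\title{\Large On Slepian's Inequality for Convex Hulls and the Coverage of
Empirical Likelihood Methods for Separable Gaussian Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} \ The coverage probability of an empirical likelihood confidence region cannot exceed the probability that a certain convex hull contains the origin. Zhang and Shao (2016) studied this bound for time series in large samples, and found by simulation that positive dependence lowers it. We obtain finite sample results in every dimension when the moment conditions form a Gaussian series with separable covariance. The main tool is an extension of Slepian's inequality to convex hulls in $\R^k$. The direct extension is false. We prove it under a trace condition, which is automatic when the less correlated vector has nonnegative partial correlations. For blockwise empirical likelihood, we show that the fixed-$b$ large sample bound is the least upper bound over all sample sizes and all nonnegative nonincreasing autocorrelation functions. For expansive blockwise empirical likelihood, we find the least upper bound over all nonnegative autocorrelation functions in closed form. A second inequality concerns the coverage probability itself. For circular series and circular blocks, it is monotone in the normalized spectrum, whatever the dimension, block size and critical value.

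\section{Introduction}
Empirical likelihood [EL, Owen (1988; 1990)] builds confidence regions by reweighting the observed moment conditions. Because the weights are positive, the region can cover the true parameter only if the convex hull of the moment conditions contains the origin. The probability of this event bounds the coverage for every finite critical value. For independent data, Tsao (2004) related the bound to the formula of Wendel (1962), which gives its largest value over absolutely continuous distributions [see Wagner and Welzl (2001)]. Thus the sample size and the dimension alone can rule out a nominal level.

For time series, the observations are replaced by block averages, as in the blockwise EL (BEL) of Kitamura (1997) and the expansive BEL (EBEL) of Nordman et al.\ (2013). Zhang and Shao (2016) discovered that the bound is then far more restrictive. With $k$ moment conditions and blocks covering a fraction $b$ of the sample, they approximated the bound for BEL by a limit $1-\beta_k(b)<1$, which they computed for $k=1$. They proposed penalization as a remedy; see Wang and Polonik (2019) for another. The limit carries no information on the dependence, although their simulations show a large effect of it. They pointed out that the finite sample bound is difficult to analyze and that Tsao's argument does not seem to extend to dependent data.

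When $k=1$, the effect of dependence can be studied by the inequality of Slepian (1962): raising the correlations of a Gaussian vector makes a change of sign less likely. For $k\ge2$ the corresponding statement about convex hulls is false (Remark \ref{rem:false}). This article finds a version that is true in every dimension (Theorem \ref{th:slepian}), and uses it to obtain time series counterparts of Tsao's bound. Our finite sample results assume that the moment conditions are Gaussian with separable covariance, as in the simulations of coverage bounds by Zhang and Shao (2016). Under this assumption we prove the following for every $k$.
\begin{enumerate}
\item[(i)] If the autocorrelations are nonnegative and nonincreasing, the bound for BEL is at most its value under independence, which is at most $1-\beta_k(b)$. Hence the large sample approximation is a valid bound at every sample size, and no smaller function of $k$ and $b$ is (Theorem \ref{th:bel}).
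\item[(ii)] If the autocorrelations are nonnegative, the bound for EBEL is at most an explicit quantity which is attained under independence (Theorem \ref{th:ebel}).
\item[(iii)] If all correlations are nonnegative, Tsao's bound for $N$ independent observations holds for any scheme with $N$ blocks. Stationarity is not needed (Theorem \ref{th:general}).
\item[(iv)] For circular series and circular blocks, the coverage probability of BEL at any critical value is nondecreasing in each ratio of the spectrum to its value at frequency zero (Theorem \ref{th:circ}).
\end{enumerate}
An asymptotic form of (i) holds for non-Gaussian series, including some with long memory (Proposition \ref{pr:large}).

The probability that a random convex hull contains the origin is called an absorption probability in stochastic geometry. G\"otze et al.\ (2019) identified Gaussian absorption probabilities with Grassmann angles of cones. Exact values are known for symmetric random walks [Kabluchko et al.\ (2017); Kabluchko and Tarasov (2026)] and for the Ornstein--Uhlenbeck process [Kabluchko (2026)]. Each of these formulas describes one dependence structure. Our inequality turns them into sharp bounds for whole classes of Gaussian processes. Recent refinements of Slepian's inequality, such as Mulgund (2026), concern $k=1$, as does the work of Feldheim et al.\ (2021) on how persistence exponents vary with the spectrum. To our knowledge, Theorems \ref{th:slepian} and \ref{th:circ} are the first comparisons of their kind for general $k$.

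Two ideas in the proofs are borrowed. The derivative formula in Lemma \ref{le:deriv} is a form of the higher Schl\"afli formulas [Schlenker and Souam (2003)], and the use of Schl\"afli's formula to prove monotonicity goes back at least to Alexander (1985). The eigenvalue estimate behind (iv) follows the Bochner method, as used for mixed volumes by Shenfeld and van Handel (2019).

We close with some notation. For a matrix $\Sigma$ and an index set $F$, $\Sigma_F$ is the principal submatrix on $F$, $\Sigma_F^{-1}$ is its inverse, and $\Sigma_{F^c|F}$ is the Gaussian conditional covariance of the remaining coordinates given those in $F$. We write $O(M)$ for the probability that all coordinates of a $N(0,M)$ vector are nonnegative, with $O(M)=1$ for an empty matrix. Finally, $x_+=\max(x,0)$ and $W_k$ is a standard Brownian motion in $\R^k$.

\section{Block-based EL and its coverage bound}
Let $z_1,\dots,z_n$ be the observations, and let the true parameter $\theta_0$ satisfy $\E f(z_t,\theta_0)=0$, where $f$ takes values in $\R^k$. Put $X_t=f(z_t,\theta_0)$. A \emph{blocking scheme} is an $N\times n$ matrix $w$ with nonnegative entries and no zero row. It produces the smoothed moment conditions $Y_t=\sum_sw_{ts}X_s$. The empirical log-likelihood ratio at $\theta_0$ is a positive multiple of
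\begin{equation}\label{eq:ell}
\ell=\inf\Big\{-\sum_{t=1}^N\log(N\pi_t):\ \pi_t>0,\ \sum_{t=1}^N\pi_t=1,\ \sum_{t=1}^N\pi_tY_t=0\Big\},
\end{equation}
with $\inf\emptyset=\infty$. The confidence region covers $\theta_0$ when $\ell\le c$ for a finite critical value $c$. The supremum of the coverage probability over $c$ is the \emph{coverage bound} $P(\ell<\infty)$. It is unchanged if each $Y_t$ is multiplied by a positive number. For BEL with block size $m$ we may therefore take
\[
Y_t=X_t+\dots+X_{t+m-1},\qquad t=1,\dots,N=n-m+1,
\]
and for EBEL with any positive weight function we may take $Y_t=X_1+\dots+X_t$ for $t=1,\dots,n$. The large sample bound of Zhang and Shao (2016) for BEL is
\[
1-\beta_k(b)=P\big(0\in\intr\conv\{W_k(r+b)-W_k(r):0\le r\le1-b\}\big),\qquad 0<b<1.
\]

\begin{assumption}\label{as:sep}
The vectors $X_1,\dots,X_n$ are jointly Gaussian with mean zero and $\E X_sX_t'=R_{st}\Omega$. Here $\Omega$ is positive definite, and $R$ is positive semi-definite with positive diagonal.
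\end{assumption}
The series is stationary with autocorrelation function $\rho$ if $R_{st}=\rho(s-t)$ and $\rho(0)=1$. An example is the Gaussian VAR(1) process whose coefficient matrix is a multiple of $I_k$.

For an $N\times N$ covariance matrix $\Sigma$, let $Y_1,\dots,Y_N$ be centered and jointly Gaussian with $\E Y_sY_t'=\Sigma_{st}I_k$, and define
\[
p_k(\Sigma)=P\big(0\in\intr\conv\{Y_1,\dots,Y_N\}\big).
\]
This depends only on the correlations, and it vanishes if $N\le k$.

Suppose that Assumption \ref{as:sep} holds and that $R$ has nonnegative entries. Then the coverage bound equals $p_k(\Sigma)$ with $\Sigma=wRw'$. Indeed, a linear map reduces $\Omega$ to $I_k$. If $\Sigma$ has rank at least $k$, the $Y_t$ span $\R^k$ almost surely, so a strictly positive combination vanishes exactly when the origin is interior to the hull. If the rank is less than $k$, then almost surely $\sum\pi_tY_t=0$ forces $\pi'\Sigma\pi=0$, which no probability vector satisfies. Both probabilities are then zero.

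\section{Slepian's inequality for convex hulls}
We begin with the reason why an additional condition is needed.

\begin{remark}\label{rem:false}
For $N=3$ and $k=2$, $2\pi p_2(\Sigma)$ is the area of the spherical triangle whose sides are the arccosines of the three correlations. Sides of $30^\circ,30^\circ,60^\circ$ give area zero. Raising the last correlation until all sides equal $30^\circ$ gives a positive area. Thus larger correlations can make absorption more likely.
\end{remark}

The next lemma reduces a comparison of $N$ points to comparisons of $k+1$ points.

\begin{lemma}\label{le:deriv}
Let $N>k$. Along any smooth path of positive definite matrices $\Sigma$,
\begin{equation}\label{eq:deriv}
d\,p_k(\Sigma)=\sum_{|F|=k+1}O(\Sigma_{F^c|F})\;d\,p_k(\Sigma_F).
\end{equation}
Moreover, for $|F|=k+1$,
\begin{equation}\label{eq:simplex}
p_k(\Sigma_F)=\frac{2\sqrt{\det\Sigma_F}}{(2\pi)^{(k+1)/2}}\int_{[0,\infty)^{k+1}}\exp(-y'\Sigma_Fy/2)\,dy.
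\end{equation}
\end{lemma}

Raising the covariances always lowers the integral in (\ref{eq:simplex}). Only the determinant can move in the other direction, and it can be controlled at the starting point of the path.

\begin{theorem}\label{th:slepian}
Let $N>k\ge1$. Let $\Sigma^0$ be positive definite and $\Sigma$ positive semi-definite, both $N\times N$. Suppose that
\begin{enumerate}
\item[\rm(a)] $\Sigma_{st}\ge\Sigma^0_{st}$ for all $s,t$;
\item[\rm(b)] $\tr\{(\Sigma^0_F)^{-1}\Sigma_F\}\le k+1$ for every $F$ with $|F|=k+1$.
\end{enumerate}
Then $p_k(\Sigma)\le p_k(\Sigma^0)$. If $\Sigma\ne\Sigma^0$, then $p_k((1-\tau)\Sigma^0+\tau\Sigma)$ is strictly decreasing in $\tau\in[0,1]$.
\end{theorem}

In two important cases, condition (b) holds for all $k$ at once.

\begin{corollary}\label{co:mtp}
Let $\Sigma^0$ be positive definite. Let $\Sigma$ be a covariance matrix with the same diagonal and with $\Sigma_{st}\ge\Sigma^0_{st}$ for all $s,t$. Suppose that either
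\begin{enumerate}
\item[\rm(i)] the off-diagonal entries of $(\Sigma^0)^{-1}$ are nonpositive; or
\item[\rm(ii)] $\Sigma^0$ is the block diagonal part of $\Sigma$ for some partition of the indices.
\end{enumerate}
Then $p_k(\Sigma)\le p_k(\Sigma^0)$ for every $k$, strictly if $N>k$ and $\Sigma\ne\Sigma^0$.
\end{corollary}

Case (i) says that Slepian's inequality holds in every dimension when the less correlated vector has nonnegative partial correlations. This covers independent variables, random walks and positively correlated AR(1) series. It also covers a constant nonnegative correlation. Hence, among spherical polytopes with $N$ vertices and diameter at most $\vartheta\le\pi/2$, the regular simplex with edge $\vartheta$ maximizes every Grassmann angle. Case (ii) says that making nonnegatively correlated groups of points independent can only favor absorption, whatever the dependence within the groups.

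\section{Least upper bounds on the coverage probabilities}
\subsection{BEL}
Let $T(h)=(m-|h|)_+$. Under independence, the block sums have covariance matrix $\mathbf T=(T(s-t))_{s,t=1}^N$. Overlap creates negative partial correlations, so Corollary \ref{co:mtp} does not apply. Condition (b) of Theorem \ref{th:slepian} is instead supplied by the following inequality for arbitrarily placed blocks.

\begin{lemma}\label{le:trace}
Let $F$ be a set of $j$ integers. Let $\rho:\Z\to[0,\infty)$ be even, finitely supported and nonincreasing in $|h|$. Put $\mathbf T_F=(T(s-t))_{s,t\in F}$ and $\Sigma_F=(\sum_h\rho(h)T(s-t-h))_{s,t\in F}$. Then
\[
\tr(\mathbf T_F^{-1}\Sigma_F)\le\frac jm\sum_h\rho(h)T(h).
\]
\end{lemma}

\begin{theorem}\label{th:bel}
Suppose that Assumption \ref{as:sep} holds for a stationary series with
\begin{equation}\label{eq:mono}
\rho(1)\ge\rho(2)\ge\dots\ge\rho(n-1)\ge0.
\end{equation}
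Then, for all $k\ge1$ and $1\le m<n$, the coverage bound of BEL satisfies
\begin{equation}\label{eq:bel}
P(\ell<\infty)\le p_k(\mathbf T)\le1-\beta_k(m/n).
\end{equation}
The first inequality is an equality under independence, and it is strict if $\rho(1)>0$ and $n-m\ge k$. For rational $b\in(0,1)$, the supremum of the coverage bound over all such series and all $(n,m)$ with $m/n=b$ equals $1-\beta_k(b)$.
\end{theorem}

Condition (\ref{eq:mono}) holds for AR(1) and MA(1) series with nonnegative coefficient, and for fractional Gaussian noise with Hurst index at least $1/2$. It requires no rate of decay. By the theorem, a nominal level above $1-\beta_k(b)$ cannot be reached for any of these series, at any sample size or with any finite critical value.

\begin{remark}\label{rem:season}
The first inequality in (\ref{eq:bel}) can fail if the autocorrelations are merely nonnegative. Take $k=3$ and $n=m+3$, with $\rho(n-1)=\varepsilon$ and no correlation at the other nonzero lags. We show in the appendix that the bound exceeds $p_3(\mathbf T)$ for large $m$ and small $\varepsilon>0$.
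\end{remark}

\subsection{EBEL and other blocking schemes}
For EBEL the autocorrelations need not be monotone.

\begin{theorem}\label{th:ebel}
Suppose that Assumption \ref{as:sep} holds for a stationary series with $\rho(h)\ge0$ for all $h$. Let $\xi_2,\dots,\xi_n$ be independent Bernoulli variables with $P(\xi_i=1)=1/(2i)$. Then the coverage bound of EBEL satisfies
\begin{equation}\label{eq:ebel}
P(\ell<\infty)\le P(\xi_2+\dots+\xi_n\ge k).
\end{equation}
If $n>k$, equality holds if and only if $X_1,\dots,X_n$ are independent.
\end{theorem}

The right side of (\ref{eq:ebel}) is the absorption probability of a symmetric random walk, due to Kabluchko et al.\ (2017). The new assertion is that nonnegative autocorrelations cannot increase it.

The next result applies to every blocking scheme, including tapered and non-overlapping blocks, and does not assume stationarity.

\begin{theorem}\label{th:general}
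Suppose that Assumption \ref{as:sep} holds, and consider a blocking scheme with $N$ blocks.
\begin{enumerate}
\item[\rm(i)] If $R_{st}\ge0$ for all $s,t$, then
\[
P(\ell<\infty)\le2^{-(N-1)}\sum_{i=k}^{N-1}\binom{N-1}{i}.
\]
If $N>k$, equality holds if and only if $Y_1,\dots,Y_N$ are independent.
\item[\rm(ii)] If $R$ has unit diagonal and $R_{st}\ge\varrho^{|s-t|}$ for all $s,t$ and some $\varrho\in(0,1)$, then
\[
P(\ell<\infty)\le p_k\big((\varrho^{|s-t|})_{s,t=1}^n\big)\le P\big(0\in\conv\{W_k(r):1\le r\le\varrho^{-2(n-1)}\}\big).
\]
\end{enumerate}
\end{theorem}

The last probability was computed by Kabluchko (2026). It depends on $n$ and $\varrho$ only through $(n-1)\log(1/\varrho)$, and it gives a limit on coverage that no choice of blocks can remove.

\subsection{Large sample bounds without normality}
Theorem \ref{th:bel} passes to the limit, where only the limiting process has to be Gaussian and separable.

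\begin{proposition}\label{pr:large}
Suppose that $a_n^{-1}\sum_{t\le nr}X_t$ converges weakly in the Skorokhod space on $[0,1]$ to $\Lambda Z(r)$, where $a_n>0$ and $\Lambda$ is invertible. Let the coordinates of $Z$ be independent copies of a nondegenerate centered Gaussian process with continuous paths and stationary increments. Assume that its increments over consecutive intervals of any common length have nonnegative nonincreasing autocorrelations. Then BEL with $m=\lfloor nb\rfloor$ and $b\in(0,1)$ satisfies
\[
\limsup_{n\to\infty}P(\ell<\infty)\le1-\beta_k(b).
\]
\end{proposition}

Besides Brownian motion, the proposition allows fractional Brownian motion with Hurst index above $1/2$ and the integral of a stationary Ornstein--Uhlenbeck process. These arise under long memory and under an autoregressive root local to unity, respectively.

\section{Monotonicity of the coverage probability}
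So far we have compared coverage bounds. We now compare the coverage probabilities at a finite critical value, in a model without end effects. Let Assumption \ref{as:sep} hold with a circulant matrix $R$. Its eigenvalues
\[
g_j=\sum_{h=0}^{n-1}R_{1,1+h}\cos(2\pi jh/n),\qquad j=0,\dots,n-1,
\]
form the spectrum of the series. We use the circular blocks of Politis and Romano (1992). That is, in (\ref{eq:ell}) we take $N=n$ and $Y_t=X_t+\dots+X_{t+m-1}$, with indices modulo $n$.

\begin{theorem}\label{th:circ}
Consider two series satisfying Assumption \ref{as:sep} with circulant $R$. Let their spectra $g$ and $\tilde g$ satisfy $g_0,\tilde g_0>0$ and
\[
g_j/g_0\le\tilde g_j/\tilde g_0,\qquad j=1,\dots,n-1.
\]
Then, for BEL with circular blocks, $P_g(\ell\le c)\le P_{\tilde g}(\ell\le c)$ for all $k\ge1$, $1\le m\le n$ and $c>0$.
\end{theorem}

Suppose that $c$ gives coverage exactly $1-\alpha$ for independent Gaussian data. In the circular model, the coverage is then at most $1-\alpha$ whenever the spectrum is largest at zero, and in particular whenever all correlations are nonnegative. It is at least $1-\alpha$ whenever the spectrum is positive and smallest at zero. For the circular AR(1) series with coefficient $\varrho$,
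\[
\frac{g_j}{g_0}=\Big\{1+\frac{2\varrho\,(1-\cos(2\pi j/n))}{(1-\varrho)^2}\Big\}^{-1}.
\]
Since $\varrho/(1-\varrho)^2$ increases on $(-1,1)$, the coverage is nonincreasing in $\varrho$ on this whole interval. Letting $c\to\infty$ gives the same conclusion for the coverage bound.

\section{Numerical illustration}
Put $q_n=2\binom{2n}{n}4^{-n}$. The right side of (\ref{eq:ebel}) equals $1-q_n$ for $k=1$, and $1-q_n\sum_{i=1}^n(2i-1)^{-1}$ for $k=2$. Table \ref{tab} sets these values beside bounds simulated by Zhang and Shao (2016) for AR(1) series. For the series in Theorem \ref{th:ebel}, a 95\% EBEL region needs more than 500 observations when $k=1$, and more than 17,000 when $k=2$.

\begin{table}[ht]
\caption{Coverage bounds for EBEL in \%}\label{tab}
\centering
\begin{tabular}{lrrrrrr}\toprule
&\multicolumn{3}{c}{$k=1$}&\multicolumn{3}{c}{$k=2$}\\
\cmidrule(r){2-4}\cmidrule(r){5-7}
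$n$&50&100&1000&50&100&1000\\\midrule
Least upper bound (\ref{eq:ebel})&84.1&88.7&96.4&53.2&63.0&84.2\\
Simulated, $\varrho=0.5$&77.6&84.3&94.6&41.2&53.0&79.1\\
Simulated, $\varrho=0.8$&66.0&75.8&91.9&26.6&39.1&71.3\\\bottomrule
\end{tabular}

\smallskip
{\footnotesize Note: the simulated rows are rounded from Table 2 of arXiv:1401.5002.}
\end{table}

For BEL with $k=2$, $b=1/4$ and $n=100$, Table 1 of the same paper reports 72.1\% at $\varrho=0.8$ and 91.0\% at $\varrho=0$, against a large sample value of 95.0\%. Theorem \ref{th:bel} proves this ordering for every $k$, $n$, $m$ and $\varrho\in[0,1)$.

\section{Conclusion}
We have extended Slepian's inequality to convex hulls in any dimension under a trace condition. For separable Gaussian series, the extension shows that independence gives the largest coverage bound, among nonnegative nonincreasing autocorrelations for BEL and among all nonnegative autocorrelations for EBEL. In the circular model, the coverage probability itself is monotone in the normalized spectrum. Two questions remain open. Our finite sample proofs use separability, so they do not cover components with different autocorrelation functions. We also do not know whether the coverage of non-circular BEL at a finite critical value is largest under independence when (\ref{eq:mono}) holds.

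\section{Technical appendix}

\begin{proof}[Proof of Lemma \ref{le:deriv}]
Choose a basis $a_1,\dots,a_N$ of $\R^N$ with Gram matrix $\Sigma$, and let $C$ be the cone that it generates. Let $v_j$ be the probability that the projection onto $C$ of a standard normal vector $\zeta$ lies in the relative interior of a $j$-dimensional face. Theorem 3.1 and the conic Crofton formula (20) in G\"otze et al.\ (2019) give
\begin{equation}\label{eq:crofton}
p_k(\Sigma)=2(v_{k+1}+v_{k+3}+\cdots).
\end{equation}
The vector $U=(a_t'\zeta)_t$ is $N(0,\Sigma)$. The projection lies in the relative interior of the face generated by $\{a_t:t\in F\}$ exactly when
\[
\Sigma_F^{-1}U_F>0\quad\text{and}\quad U_{F^c}-\E(U_{F^c}\mid U_F)\le0
\]
coordinatewise. These two events are independent. As in Kud\^o (1963), it follows that
\[
v_j=\sum_{|F|=j}\alpha_F\eta_F,\qquad\alpha_F=O(\Sigma_F^{-1}),\qquad\eta_F=O(\Sigma_{F^c|F}).
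\]
Applying (\ref{eq:crofton}) to $\Sigma_F$ with $|F|=k+1$ gives $p_k(\Sigma_F)=2\alpha_F$, which is (\ref{eq:simplex}).

For a positive definite $M$ with correlations $r_{st}(M)$, the formula of Plackett (1954) reads
\[
d\,O(M)=\frac1{2\pi}\sum_{s<t}O(M_{\{s,t\}^c|\{s,t\}})\;d\arcsin r_{st}(M).
\]
Let $G=F\cup\{s,t\}$ with distinct $s,t\notin F$, and let $r_{st|F}$ be the partial correlation of $U_s$ and $U_t$ given $U_F$. For $M=\Sigma_{F^c|F}$, the correlation in Plackett's formula is $r_{st|F}$ and the conditional covariance is $\Sigma_{G^c|G}$. For $M=\Sigma_G^{-1}$, block inversion shows that the correlation is $-r_{st|F}$ and the conditional covariance is $\Sigma_F^{-1}$. Therefore
\[
\sum_{|F|=j}\alpha_F\,d\eta_F
=\frac1{2\pi}\sum_{|F|=j}\ \sum_{\substack{s<t\\ s,t\notin F}}\alpha_F\,\eta_{F\cup\{s,t\}}\,d\arcsin r_{st|F}
=-\sum_{|G|=j+2}\eta_G\,d\alpha_G.
\]
Put $I_j=\sum_{|F|=j}\eta_F\,d\alpha_F$, which is zero for $j>N$. We have shown that $dv_j=I_j-I_{j+2}$. The derivative of (\ref{eq:crofton}) thus telescopes to $2I_{k+1}$, which is (\ref{eq:deriv}).
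\end{proof}

\begin{proof}[Proof of Theorem \ref{th:slepian}]
Let $\Delta=\Sigma-\Sigma^0$, which we may assume is nonzero. The matrix $\Sigma^\tau=\Sigma^0+\tau\Delta$ is positive definite for $0\le\tau<1$. Fix $F$ with $|F|=k+1$. The function $\log\det\Sigma^\tau_F$ is concave in $\tau$, and by (b) its derivative at zero is $\tr\{(\Sigma_F^0)^{-1}\Delta_F\}\le0$. Its derivative is therefore nonpositive on $[0,1)$. By (a), the integral in (\ref{eq:simplex}) also has a nonpositive derivative, which is negative if $\Delta_F\ne0$.

Since $k+1\ge2$, we have $\Delta_F\neq0$ for some $F$. All the weights in (\ref{eq:deriv}) are positive, so $p_k(\Sigma^\tau)$ is strictly decreasing on $[0,1)$. Finally, the configurations of $N$ points with the origin interior to their hull form an open set. The portmanteau theorem gives $p_k(\Sigma)\le\lim_{\tau\uparrow1}p_k(\Sigma^\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:mtp}]
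We may assume $N>k$, and need only check that $\tr\{(\Sigma_F^0)^{-1}\Delta_F\}\le0$. In case (i), put $Q=(\Sigma^0)^{-1}$. Deleting the index $r$ from $\Sigma^0$ gives a matrix whose inverse has off-diagonal entries $Q_{st}-Q_{sr}Q_{rt}/Q_{rr}\le0$. By induction, every $(\Sigma_F^0)^{-1}$ has nonpositive off-diagonal entries. The matrix $\Delta_F$ is nonnegative with zero diagonal, so the trace is nonpositive. In case (ii), $(\Sigma_F^0)^{-1}$ is block diagonal and $\Delta_F$ vanishes on the diagonal blocks, so the trace is zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:trace}]
Write $F=\{t_1<\dots<t_j\}$, and let $\chi_i\in\ell^2(\Z)$ be the indicator of $\{t_i+1,\dots,t_i+m\}$. These vectors are linearly independent and have Gram matrix $\mathbf T_F$. Let $V$ be their span, $\Pi$ the orthogonal projection onto $V$, and $\chi_1^*,\dots,\chi_j^*$ the dual basis of $V$. With $S$ the right shift, define
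\[
A(h)=\tr(\Pi S^h)=\sum_{i=1}^j\langle\chi_i^*,S^h\chi_i\rangle.
\]
Then $A(0)=j$, $A(-h)=A(h)$ and $\tr(\mathbf T_F^{-1}\Sigma_F)=\sum_h\rho(h)A(h)$. The function $\rho$ is a nonnegative combination of the indicators of the sets $\{|h|\le a\}$. It therefore suffices to prove, for every integer $a\ge0$, that
\begin{equation}\label{eq:box}
\sum_{|h|\le a}A(h)\le\frac jm\sum_{|h|\le a}T(h).
\end{equation}

\emph{Step 1: a bound for one short lag.} Let $d_1=\infty$ and $d_i=t_i-t_{i-1}$ for $i\ge2$. Call $i$ short if $d_i<m/2$. Put $\gamma_i=(1-2d_i/m)^2/(2d_i)$ for short $i$, and $\gamma_i=0$ otherwise. We claim that for $1\le h<m/2$,
\begin{equation}\label{eq:lag}
j-A(h)\ge\sum_{i=1}^j\min(d_i,h)\Big(\frac1m+\gamma_i\Big).
\end{equation}
Let $e_x$ be the unit vectors of $\ell^2(\Z)$, and write $\nabla_x\phi=\phi(x+h)-\phi(x)$. Then
\begin{equation}\label{eq:test}
2\{j-A(h)\}=\sum_{x\in\Z}\|\Pi(e_{x+h}-e_x)\|^2,\qquad
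\|\Pi(e_{x+h}-e_x)\|^2\ge2\nabla_x\phi-\|\phi\|^2
\end{equation}
for every $\phi\in V$. We choose a separate $\phi$ for each $x$.

Let $J=\{x,\dots,x+h-1\}$. We have $\nabla_x\chi_i=1$ if $t_i\in J$, and $\nabla_x\chi_l=-1$ if $t_l+m\in J$. Choose one index of each kind and set $\phi_0=\chi_i-\chi_l$, omitting a term when there is no such index. If $\nu_x\in\{0,1,2\}$ terms are present, then
\[
\nabla_x\phi_0=\nu_x,\qquad|\phi_0|\le1,\qquad\|\phi_0\|^2\le m\nu_x.
\]
Classifying the $x$ for which $J$ meets $F$ by the smallest element of $J\cap F$, and doing the same for $F+m$, we find $\sum_x\nu_x=2\sum_i\min(d_i,h)$.

For short $i$, let $\delta_i=\chi_i-\chi_{i-1}$. This function equals $-1$ on $(t_{i-1},t_i]$, equals $1$ on $(t_{i-1}+m,t_i+m]$, and vanishes elsewhere. The two intervals are more than $m/2>h$ apart. Hence $\nabla_x\delta_i\in\{0,\pm1\}$ and $\sum_x|\nabla_x\delta_i|=4\min(d_i,h)$. Also $|\langle\phi_0,\delta_i\rangle|\le2d_i$. Each integer lies in the support of at most two of the $\delta_i$, so $\|\sum c_i\delta_i\|^2\le4\sum d_ic_i^2$ for any numbers $c_i$.

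Now take
\[
\phi=\frac{\phi_0}m+\sum_{i\text{ short}}s_i(\nabla_x\delta_i)\,\delta_i,\qquad s_i=\frac{1-2d_i/m}{4d_i}.
\]
The preceding bounds give
\[
2\nabla_x\phi-\|\phi\|^2
\ge\frac{\nu_x}m+\sum_{i\text{ short}}|\nabla_x\delta_i|\Big\{2s_i\Big(1-\frac{2d_i}m\Big)-4d_is_i^2\Big\}
=\frac{\nu_x}m+\frac12\sum_{i\text{ short}}\gamma_i|\nabla_x\delta_i|.
\]
Summing over $x$ in (\ref{eq:test}) proves (\ref{eq:lag}).

\emph{Step 2: the case $a\le(m-1)/2$.} Here (\ref{eq:box}) is equivalent to
\begin{equation}\label{eq:small}
\sum_{h=1}^a\{j-A(h)\}\ge\frac jm\sum_{h=1}^ah.
\end{equation}
By (\ref{eq:lag}), it is enough to show for each $i$ that
\[
\gamma_i\sum_{h=1}^a\min(d_i,h)\ge\frac1m\sum_{h=1}^a(h-d_i)_+.
\]
The right side vanishes if $d_i\ge a$. Otherwise write $d=d_i$ and $\bar a=a+1/2$, so that $d<\bar a\le m/2$. The right side is at most $(\bar a-d)^2/(2m)$, and the left side is
\[
\frac12\Big(\bar a-\frac d2\Big)\Big(1-\frac{2d}m\Big)^2
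\ge\frac{\bar a}4\Big(1-\frac d{\bar a}\Big)^2
=\frac{(\bar a-d)^2}{4\bar a}\ge\frac{(\bar a-d)^2}{2m}.
\]

\emph{Step 3: a maximum principle.} Define $u_i:\Z\to\R$ by $u_i(0)=0$ and $u_i(x)-u_i(x-1)=\chi_i^*(t_i+x)$. The relations $\langle\chi_i^*,\chi_l\rangle=\mathbf 1\{l=i\}$ say that $u_i(m)=1$, and that $u_i(t_l-t_i+m)=u_i(t_l-t_i)$ for $l\ne i$. The vector $\chi_i^*$ is the unique solution of these relations with the least norm in $\ell^2(\Z)$. Truncating $u_i$ to $[0,1]$ preserves the relations and the value at zero, and it enlarges no increment in absolute value. By uniqueness, $0\le u_i\le1$.

\emph{Step 4: the case $a>(m-1)/2$.} We have $A(h)=\sum_i\{u_i(h+m)-u_i(h)\}$. Summing over $|h|\le a$ and cancelling gives
\begin{equation}\label{eq:long}
jm-\sum_{|h|\le a}A(h)=\sum_{i=1}^j\Big[\sum_{x=a+1}^{a+m}\{1-u_i(x)\}+\sum_{x=-a}^{m-1-a}u_i(x)\Big].
\end{equation}
Every term on the right is nonnegative by Step 3. If $a\ge m-1$, then $\sum_{|h|\le a}T(h)=m^2$ and (\ref{eq:box}) follows.

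Otherwise put $a'=m-1-a$, which is less than $(m-1)/2$. Keep only the terms with $|x-m|\le a'$ in the first inner sum, and those with $|x|\le a'$ in the second. By (\ref{eq:small}) for $a'$, the quantity in (\ref{eq:long}) is at least
\[
\sum_{|h|\le a'}\{j-A(h)\}\ge\frac{ja'(a'+1)}m=jm-\frac jm\sum_{|h|\le a}T(h).
\]
This is (\ref{eq:box}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bel}]
Set $\rho(h)=0$ for $|h|\ge n$. The block sums have covariance matrix $\Sigma_{st}=\sum_h\rho(h)T(s-t-h)$. Let $\mu=m^{-1}\sum_h\rho(h)T(h)>0$. For integers $u,h\ge0$,
\begin{equation}\label{eq:tri}
\tfrac12\{T(u-h)+T(u+h)\}\ge T(u)T(h)/m.
\end{equation}
Indeed, the right side vanishes if $\max(u,h)\ge m$. Otherwise the left side is at least $m-\max(u,h)$ and the right side is at most that number.

Multiplying (\ref{eq:tri}) by $\rho(h)$ and summing over $h\in\Z$ by symmetry, we get $\Sigma_{st}/\mu\ge\mathbf T_{st}$. This is condition (a) of Theorem \ref{th:slepian} for the pair $\mathbf T$ and $\Sigma/\mu$, and Lemma \ref{le:trace} is condition (b). The first inequality in (\ref{eq:bel}) follows when $N>k$, and it is trivial when $N\le k$. Inequality (\ref{eq:tri}) is strict at $u=h=1$. Thus $\Sigma/\mu\ne\mathbf T$ if $\rho(1)>0$, which gives the claimed strictness.

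Let $b=m/n$. Under independence, the block sums have the same law, up to an invertible linear map, as $W_k(r+b)-W_k(r)$ for $r=0,1/n,\dots,1-b$. This proves the second inequality. Now replace $(n,m)$ by $(2^ln,2^lm)$. If the origin is interior to the hull of the whole path, it is interior to the hull of finitely many of its points. By continuity, it is then interior to the hull of the grid points for all large $l$. Hence the bounds under independence converge to $1-\beta_k(b)$ as $l\to\infty$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:season}]
Here $N=4$, and $\Sigma$ is $\mathbf T$ with $\varepsilon$ added to the entries $(1,4)$ and $(4,1)$. By (\ref{eq:simplex}), the derivative of $\log p_3(\Sigma)$ at $\varepsilon=0$ is $(\mathbf T^{-1})_{14}-\E y_1y_4$, where $y$ has density proportional to $\exp(-y'\mathbf Ty/2)$ on $[0,\infty)^4$. For $m\ge3$, solving $\mathbf Tx=(1,0,0,0)'$ gives $(\mathbf T^{-1})_{14}=1/(4m-6)$.

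Let $\tilde y=y/\sum_ty_t$ and $q=\tilde y'\mathbf T\tilde y\in[m-3,m]$. Integrating out $\sum_ty_t$ shows that $\tilde y$ has density proportional to $q^{-2}$ on the simplex, and that $\E y_1y_4=\E(4\tilde y_1\tilde y_4/q)$. As $m\to\infty$, the law of $\tilde y$ tends to the uniform law, so $m\,\E y_1y_4\to4/20$. Thus $m$ times the derivative tends to $1/4-1/5>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ebel}]
For $s\le t$, the covariance matrix of the partial sums has entries
\[
\Sigma_{st}=s+\sum_{h\ge1}\rho(h)\big[(s-h)_++\min\{s,(t-h)_+\}\big].
\]
Consequently,
\[
\frac{\Sigma_{st}}s-\frac12\Big(\frac{\Sigma_{ss}}s+\frac{\Sigma_{tt}}t\Big)
=\sum_{h\ge1}\rho(h)\Big[\min\Big\{1,\frac{(t-h)_+}s\Big\}-\frac{(t-h)_+}t\Big]\ge0.
\]
The arithmetic-geometric mean inequality gives $\Sigma_{st}/\sqrt{\Sigma_{ss}\Sigma_{tt}}\ge\sqrt{s/t}$. This is strict at $(s,t)=(1,n)$ if $\rho(h)>0$ for some $1\le h<n$. The numbers $\sqrt{s/t}$ are the correlations of a random walk. The inverse of their matrix is tridiagonal with nonpositive off-diagonal entries, so Corollary \ref{co:mtp}(i) applies.

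By Kabluchko et al.\ (2017), the absorption probability of the random walk is $2(v_{k+1}+v_{k+3}+\cdots)$, where
\[
\sum_jv_jx^j=\prod_{i=1}^n\frac{x+2i-1}{2i}.
\]
The first factor is $(1+x)/2$. Hence $2v_j=P(\xi_2+\dots+\xi_n\in\{j-1,j\})$, and summing gives (\ref{eq:ebel}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
For (i), apply Corollary \ref{co:mtp}(i) with $\Sigma=wRw'$ and with $\Sigma^0$ its diagonal part. The displayed expression is the formula of Wendel (1962) for $p_k(I_N)$.

For (ii), the origin is interior to a hull exactly when the points positively span $\R^k$. If the $Y_t$ do so, then so do the $X_t$. The coverage bound is therefore at most $p_k(R)$. The inverse of $(\varrho^{|s-t|})$ is tridiagonal with nonpositive off-diagonal entries, so Corollary \ref{co:mtp}(i) gives the first inequality. The second holds because the vectors $\varrho^tW_k(\varrho^{-2t})$, $0\le t<n$, have covariances $\varrho^{|s-t|}I_k$.
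\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:large}]
We may take $\Lambda=I_k$. Put $D(r)=Z(r+b)-Z(r)$ and $\mathcal H=\conv\{D(r):0\le r\le1-b\}$. Since $Z$ is continuous, the hull of the normalized block sums converges in law to $\mathcal H$ in the Hausdorff metric. Hence $\limsup P(\ell<\infty)\le P(0\in\mathcal H)$.

Write $D(r)=\psi(r)Z(1)+\tilde D(r)$, where $\tilde D$ is independent of $Z(1)$. The scalar function $\psi$ is continuous, and it is positive because the increments are nonnegatively correlated. Thus $0\in\mathcal H\setminus\intr\mathcal H$ exactly when $-Z(1)$ is on the boundary of $\conv\{\tilde D(r)/\psi(r)\}$. This has probability zero.

As in the proof of Theorem \ref{th:bel}, $P(0\in\intr\mathcal H)$ is the limit of the corresponding probabilities for $r$ in the grid of mesh $2^{-l}b$. On that grid, the $D(r)$ are block sums of length $2^l$ of a series satisfying (\ref{eq:mono}). By the first inequality in (\ref{eq:bel}), each probability is at most its counterpart for $W_k$, which is at most $1-\beta_k(b)$.
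\end{proof}

The proof of Theorem \ref{th:circ} uses the following lemma. For a hypersurface with principal curvatures $\kappa_1,\dots,\kappa_d$, let $\sigma_r$ be their $r$th elementary symmetric function. Let $\sigma_r^{(a)}$ and $\sigma_r^{(ab)}$ be the same function with $\kappa_a$, or with $\kappa_a$ and $\kappa_b$, omitted.

\begin{lemma}\label{le:gap}
Let $M$ be the boundary of a smooth convex body in an open hemisphere of the unit sphere in $\R^{d+2}$, with outer unit normal $\nu$ and positive principal curvatures. Let $2\le k\le d$ and $r=d-k$. If $v\in\R^{d+2}$ satisfies $\int_M\sigma_r\,v'x=0$, then
\[
\int_M\sigma_{r+1}\,(v'x)(v'\nu)\ge0.
\]
\end{lemma}

\begin{proof}
Let $H$ be the second fundamental form. In a frame of principal directions, define for smooth $u$ and symmetric matrices $A,B$,
\[
\mathcal Lu=\sum_a\sigma_r^{(a)}u_{aa},\qquad
\mathcal E(u)=\int_M\sum_a\sigma_r^{(a)}u_a^2,\qquad
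\mathcal Q(A,B)=\sum_{a\ne b}\sigma_r^{(ab)}(A_{aa}B_{bb}-A_{ab}B_{ab}),
\]
where subscripts on $u$ denote covariant derivatives. The coefficient tensors of $\mathcal L$ and $\mathcal Q$ are, up to the factor $1/r!$, contractions of generalized Kronecker deltas with $r$ copies of $H$. By the Codazzi equation they are divergence free [cf.\ Reilly (1973)]. Therefore $\mathcal L$ is symmetric and $-\int u\mathcal Lu=\mathcal E(u)$.

Next, integrate $\mathcal Q(\nabla^2u,\nabla^2u)$ by parts once. By antisymmetry, the third derivatives enter only through commutators. By the Gauss equation, the curvature operator is diagonal in a principal frame, with sectional curvatures $1+\kappa_a\kappa_b$. Hence
\begin{equation}\label{eq:bochner}
\int_M\mathcal Q(\nabla^2u,\nabla^2u)=\int_M\sum_{a\ne b}\sigma_r^{(ab)}(1+\kappa_a\kappa_b)u_a^2\ge(k-1)\,\mathcal E(u),
\end{equation}
where we used $\sum_{b\ne a}\sigma_r^{(ab)}=(k-1)\sigma_r^{(a)}$.

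The form $\mathcal Q(A,B)$ is a positive multiple of the mixed discriminant of $A$, $B$, $r$ copies of $H$ and $k-2$ copies of $I$. Since $H$ is positive definite, Alexandrov's inequality for mixed discriminants [see Shenfeld and van Handel (2019)] gives $\mathcal Q(A,I)^2\ge\mathcal Q(A,A)\mathcal Q(I,I)$ for every symmetric $A$. Here $\mathcal Q(\nabla^2u,I)=(k-1)\mathcal Lu$ and $\mathcal Q(I,I)=k(k-1)\sigma_r$. Together with (\ref{eq:bochner}), this yields
\[
\int_M(\mathcal Lu)^2/\sigma_r\ge k\,\mathcal E(u).
\]
If $\mathcal Lu=-\lambda\sigma_ru$ with $u$ nonconstant, then $\lambda>0$, and the last inequality gives $\lambda\ge k$. The operator $\mathcal L$ is elliptic and $M$ is compact and connected. The spectral theorem now shows that $\mathcal E(u)\ge k\int\sigma_ru^2$ whenever $\int\sigma_ru=0$.

Take $u=v'x$. Then $\nabla^2u=-uI-(v'\nu)H$, so $\mathcal Lu=-k\sigma_ru-(r+1)\sigma_{r+1}v'\nu$. Multiplying by $u$ and integrating, we obtain
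\[
(r+1)\int_M\sigma_{r+1}(v'x)(v'\nu)=\mathcal E(u)-k\int_M\sigma_ru^2\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:circ}]
We may take $\Omega=I_k$ and $n\ge2$. Let $K$ be the set of positive probability vectors $\pi$ with $-\sum_t\log(n\pi_t)\le c$. It is compact, convex and invariant under cyclic shifts. Its relative boundary is smooth with positive curvatures. The event $\{\ell\le c\}$ says that $\sum_t\pi_tY_t=0$ for some $\pi\in K$.

The covariance matrix $\Sigma$ of the block sums is circulant, with eigenvalues
\[
\lambda_j=g_j\Big|\sum_{s=0}^{m-1}e^{2\pi\mathrm ijs/n}\Big|^2.
\]
Multiplying $\Sigma$ by a constant does not change $\ell$, so we normalize $\lambda_0=1$. We must show that the coverage is nondecreasing in each $\lambda_j=\lambda_{n-j}$ with $j\ne0$.

The mean $\bar Y$ is nondegenerate and independent of $(Y_t-\bar Y)_t$. Coverage means that $-\bar Y$ lies in the compact convex set $\{\sum_t\pi_t(Y_t-\bar Y):\pi\in K\}$. The Gaussian measure of a compact convex set is continuous in the Hausdorff metric. The coverage is therefore continuous in the eigenvalues, and we may assume that they are all positive.

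Let $C$ be the cone generated by $\Sigma^{1/2}K$. It is invariant under cyclic shifts. Write $(Y_1,\dots,Y_n)=G\Sigma^{1/2}$, where $G$ is a $k\times n$ standard Gaussian matrix. The coverage is then $P(\ker G\cap C\ne\{0\})$, which vanishes if $k\ge n$.

Let $\Pi_j=\sum_vvv'$ be the projection onto the real Fourier vectors of frequency $\pm j$. The sum is over one or two orthonormal vectors, each orthogonal to $(1,\dots,1)'$. Multiplying the common value of $\lambda_j$ and $\lambda_{n-j}$ by $e^{2\tau}$ replaces $C$ by $e^{\tau\Pi_j}C$. Since $\Sigma$ is arbitrary, it suffices to show that the derivative of the coverage at $\tau=0$ is nonnegative.

\emph{The case $k=n-1$.} The coverage is $2P(\zeta\in e^{\tau\Pi_j}C)$ for a standard normal vector $\zeta$. Its derivative at zero is
\[
2P(\zeta\in C)\sum_v\big[1-\E\{(v'\zeta)^2\mid\zeta\in C\}\big].
\]
The vector $\E(\zeta\mid\zeta\in C)$ is shift invariant, hence orthogonal to each $v$. Conditioning on a convex set leaves $v'\zeta$ with variance at most one [Brascamp and Lieb (1976)]. The derivative is therefore nonnegative.

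\emph{The case $k=1$.} The coverage is $1-2P(\zeta\in e^{-\tau\Pi_j}C^\circ)$, where $C^\circ$ is the polar cone. The same computation applies to $C^\circ$.

\emph{The case $2\le k\le n-2$.} Put $d=n-2$ and $r=d-k$, and let $M$ be the intersection of the boundary of $C$ with the unit sphere. Central projection preserves smoothness and positive curvature, so $M$ is as in Lemma \ref{le:gap}. The coverage is the probability that a uniformly distributed great subsphere of dimension $n-k-1=r+1$ meets the body bounded by $M$.

By the first variation formula for spherical quermassintegrals [see Solanes (2006)], the derivative of this probability is a positive constant times the integral over $M$ of $\sigma_{r+1}$ times the outward normal velocity. In our case the velocity is $\nu'\Pi_jx=\sum_v(v'x)(v'\nu)$. The vector $\int_M\sigma_r\,x$ is shift invariant, hence orthogonal to each $v$. Lemma \ref{le:gap} shows that the derivative is nonnegative.
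\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alexander, R. (1985). Lipschitzian mappings and total mean curvature of polyhedral surfaces I. \emph{Trans. Amer. Math. Soc.} 288, 661--678.
\item Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Feldheim, N., Feldheim, O. and Mukherjee, S. (2021). Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.
\item G\"otze, F., Kabluchko, Z. and Zaporozhets, D. (2019). Grassmann angles and absorption probabilities of Gaussian convex hulls. arXiv:1911.04184.
\item Kabluchko, Z. (2026). Ornstein--Uhlenbeck spirals: absorption probabilities and conic intrinsic volumes. arXiv:2610.37911.
\item Kabluchko, Z. and Tarasov, A. (2026). Absorption probabilities for random convex hulls: distribution-freeness via the wall-crossing method. arXiv:2608.16752.
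\item Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2017). Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. \emph{Geom. Funct. Anal.} 27, 880--918.
\item Kitamura, Y. (1997). Empirical likelihood methods with weakly dependent processes. \emph{Ann. Statist.} 25, 2084--2102.
\item Kud\^o, A. (1963). A multivariate analogue of the one-sided test. \emph{Biometrika} 50, 403--418.
\item Mulgund, A. (2026). Stochastic domination of Gaussian maxima: a resolution of the weak simplex conjecture. arXiv:2607.14087.
\item Nordman, D. J., Bunzel, H. and Lahiri, S. N. (2013). A nonstandard empirical likelihood for time series. \emph{Ann. Statist.} 41, 3050--3073.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
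\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Politis, D. N. and Romano, J. P. (1992). A circular block-resampling procedure for stationary data. In \emph{Exploring the Limits of Bootstrap}, 263--270. Wiley.
\item Reilly, R. C. (1973). Variational properties of functions of the mean curvatures for hypersurfaces in space forms. \emph{J. Differential Geom.} 8, 465--477.
\item Schlenker, J.-M. and Souam, R. (2003). Higher Schl\"afli formulas and applications. \emph{Compositio Math.} 135, 1--24.
\item Shenfeld, Y. and van Handel, R. (2019). Mixed volumes and the Bochner method. \emph{Proc. Amer. Math. Soc.} 147, 5385--5402.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Tech. J.} 41, 463--501.
\item Solanes, G. (2006). Integral geometry and the Gauss--Bonnet theorem in constant curvature spaces. \emph{Trans. Amer. Math. Soc.} 358, 1105--1115.
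\item Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 32, 1215--1221.
\item Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. \emph{Discrete Comput. Geom.} 26, 205--219.
\item Wang, G. and Polonik, W. (2019). High order adjusted block-wise empirical likelihood for weakly dependent data. arXiv:1912.07699.
\item Wendel, J. G. (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.
\item Zhang, X. and Shao, X. (2016). On the coverage bound problem of empirical likelihood methods for time series. \emph{J. R. Stat. Soc. Ser. B} 78, 395--421. arXiv:1401.5002.
\end{list}
\end{document}
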